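# Overparameterization Acts as Label Noise and Sets the Cost of Removing Spurious Features for Every Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Khani and Liang showed that removing a spurious feature can help some groups and hurt others when the learner is the minimum-$\ell_2$-norm interpolator. We ask which errors are unavoidable for any learner. For noiseless linear regression with Gaussian features, we characterize the minimax error for every norm constraint, training covariance and test distribution. The bounds match up to a constant factor in the sample size and one logarithmic factor in the error. They show that the unlearnable part of the target acts as label noise, at a level given by a local packing radius. On the training distribution, the minimax error is the square of this radius up to constants, for every compact convex class. No non-adaptive choice of training inputs does better. As a consequence, removing a spurious feature can raise the best possible error by an unbounded factor even on a group where that feature is always zero.

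## 1 Introduction

A model can fit its training data while relying on the wrong signal. Toxicity classifiers react to identity terms (Dixon et al., 2018), and image classifiers react to backgrounds (Xiao et al., 2020). The obvious fix is to delete such features. Khani and Liang (2020) showed that this can backfire even when the remaining features determine the label exactly. Deletion changes the inductive bias of an overparameterized model, and groups feel the change differently.

Their analysis concerns one learner and one norm. Minimax theory should tell us which errors are inherent, but it faces two obstacles. (i) Its general lower bounds rely on label noise. Without noise, one Gaussian example almost surely identifies a target from any finite list, so the usual packing arguments give nothing. (ii) The sharp random-design theory that allows arbitrary test distributions and arbitrarily small noise is specific to ellipsoids (Pathak et al., 2024).

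This paper addresses the following question: *With noiseless labels and an arbitrary norm as the inductive bias, what is the smallest error that a learner can guarantee on a given group?*

| Test distribution | Value of $s$ | Best error, full class | Best error, core class | Removing $s$ |
|---|---|---|---|---|
| Training distribution | varies | $(\ln n)/n$ | $L^2(\ln n)/n$ | hurts |
| Group A: $z=(1,0,\dots,0)$ | $0$ | $(\ln n)/n^2$ | $L^2(\ln n)/n^2$ | hurts |
| Group B: $z=(0,1,\dots,1)$ | $L^2$ | $L^4$ | $L^2$ | helps |

**Table 1.** Minimax errors, up to constants, for large $n$ and large $L\le n$. There are $n$ noiseless examples with $z\sim N(0,I_d)$ and $d=n^6+1$. The spurious feature is $s=\frac{L^2}{d-1}\sum_{j\ge2}z_j$. The full class consists of $\theta^\top z+ws$ with $\|\theta\|_1+|w|\le1$. The core class consists of $\theta^\top z$ with $\|\theta\|_1\le L$. Both contain every target with $\|\theta\|_1\le\frac12$ and $|w|\le\frac1{2L}$.

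The answer is that noiseless regression behaves like regression with label noise of standard deviation $r_n$. Here $r_n$ is the largest scale at which the class locally contains $e^n$ well-separated targets.

Intuitively, $n$ examples cannot resolve the target at that scale, and the unresolved part contaminates every label. This explains Group A in Table 1. Its label depends on one coordinate, and its spurious feature is zero. However, the core class needs a larger norm budget on the other coordinates. This multiplies $r_n$ by $L$, and Group A pays for the extra noise.

Theorem 1 determines the error on the training distribution. Theorem 2, the main result, determines the error on every group. Its key step is Proposition 3, which constructs a random member of the class that hides small signals as well as Gaussian noise does. Section 4 describes a learner that attains the upper bound.

## 2 Setup

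We observe $n$ independent examples with core features $z_i\sim N(0,\Sigma_P)$ in $\mathbb R^d$, where $\Sigma_P\succ0$. The labels are
$$Y=Z\theta^\star+\sigma\xi,\qquad \xi\sim N(0,I_n),$$
where $Z$ has rows $z_i^\top$ and is independent of $\xi$. Our focus is $\sigma=0$.

A group is any test distribution $Q$ with finite second moment $\Sigma_Q=\mathbb E_Q[zz^\top]\neq0$. Write $\|\theta\|_P^2=\theta^\top\Sigma_P\theta$ and $\|\theta\|_Q^2=\theta^\top\Sigma_Q\theta$. For a compact convex set $K\subset\mathbb R^d$, the best achievable error is
$$\mathrm{Error}_Q(K,n,\sigma)=\inf_{\hat\theta}\sup_{\theta^\star\in K}\mathbb E\|\hat\theta-\theta^\star\|_Q^2 .$$
The learner may be randomized, and it knows $K,\Sigma_P,\Sigma_Q$ and $\sigma$. Nonlinear predictors do not help, since they can be projected onto the linear functions in $L^2(Q)$.

Let $s=B^\top z$ be a vector of spurious features, and let $\mathcal C(\theta,w)$ be any norm measuring model complexity. Given budgets $a_+$ and $a_-$, we compare two classes:

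- **Full class:** $K^{+s}=\{\theta+Bw:\mathcal C(\theta,w)\le a_+\}$.
- **Core class:** $K^{-s}=\{\theta:\mathcal C(\theta,0)\le a_-\}$.

Both are compact, convex and symmetric about the origin.

For a seminorm $\|\cdot\|$, let $M(r)$ be the largest size of a set $V\subset K$ that lies within distance $r$ of some point of $K$ and has pairwise distances at least $r/2$. Define
$$r_n(K,\|\cdot\|)=\sup\{r>0: M(r)\ge e^n\},\qquad\sup\emptyset=0 .$$
We call $r_n=r_n(K,\|\cdot\|_P)$ the *implicit noise level*.

The entropy number $e_k(A;Q)$ is the smallest radius at which $2^{k-1}$ balls of $\|\cdot\|_Q$ cover $A$. Throughout, $c$ and $C$ are positive universal constants that may change from line to line.

## 3 What is the Best Possible Error on a Group?

We begin with the training distribution.

**Theorem 1.** *Let $K$ be compact and convex.*

*(a) Let $\|\cdot\|$ be any seminorm. Let $Z$ be any random matrix with $n$ rows whose law does not depend on $\theta^\star$. Every learner that sees $(Z,Z\theta^\star)$ satisfies*
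$$\sup_{\theta^\star\in K}\mathbb E\|\hat\theta-\theta^\star\|^2\ \ge\ \tfrac1{128}\,r_{7n}(K,\|\cdot\|)^2 .$$

*(b) With Gaussian features, $\mathrm{Error}_P(K,40n,0)\le C r_n^2$.*

For part (a), we use the points of a packing as the digits of an infinite base-16 expansion. Convexity keeps the expansion in $K$. The later digits obscure the earlier ones, so $n$ exact real numbers reveal at most $4n$ bits about the first digit. See Appendix A.1 for the proof.

For a general group, define
$$\eta_k=e_k\Big(\Big\{\theta\in K:\|\theta\|_P\le(\sigma+r_n)\sqrt{k/n}\Big\};\,Q\Big),\qquad
\Psi_Q(K,n,\sigma)=\max_{1\le k\le n}\eta_k^2 .$$

**Theorem 2 (main result).** *Let $K$ be compact, convex and symmetric. For all $\Sigma_P$, $Q$, $n\ge1$ and $\sigma\ge0$,*
$$\mathrm{Error}_Q(K,n,\sigma)\ \ge\ c\,\Psi_Q(K,128n,\sigma),$$
$$\mathrm{Error}_Q(K,41n,\sigma)\ \le\ C\ln\!\big(2\min\{n,\operatorname{rank}\Sigma_Q\}\big)\,\Psi_Q(K,n,\sigma).$$

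Intuitively, $n$ labels with noise level $\tau$ carry at most about $k$ bits on a signal of size $\tau\sqrt{k/n}$. The number $\eta_k$ is the error on $Q$ that remains after describing such a signal with $k$ bits. The theorem says that the right noise level is $\tau=\sigma+r_n$, even when $\sigma=0$. The constants do not depend on the dimension. See Appendix A.2 for the proof.

### 3.1 The Class Generates Its Own Noise

The lower bound rests on the following fact.

**Proposition 3.** *Let $K$ be compact and convex with $r_{128n}>0$. There is a random vector $\bar F\in K$, independent of $Z$, with the following property. Let $H$ be any fixed matrix with at most $n$ rows. Let $u$ be any finitely supported random vector, independent of $(Z,\bar F)$, with $\|u\|_P\le\delta$. Then*
$$I\big(u;\ Z,\ Z(u+\bar F),\ H\bar F\big)\ \le\ C\,\frac{n\delta^2}{r_{128n}^2}.$$

Gaussian label noise of level $\sigma$ gives the bound $n\delta^2/(2\sigma^2)$ on mutual information. The vector $\bar F$ has the same effect, although it is a legitimate target, is drawn without seeing $Z$, and is partly revealed through $H$. See Appendix A.3 for the proof.

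**Corollary 4 (Clean labels are not enough).** *Let $K$ be as in Theorem 2, and let $N=128n$. For every group,*
$$\mathrm{Error}_Q(K,41N,\sigma=r_N)\ \le\ C\ln(2n)\ \mathrm{Error}_Q(K,n,0).$$

Thus noise up to the implicit level costs only a constant factor in samples and a logarithm in error.

### 3.2 Designed Datasets are not Enough

One might hope to remove the implicit noise by balancing the training set, or by designing it for the group.

**Corollary 5.** *Let $K$ be compact and convex. Any $n$ training inputs chosen before their labels are seen, possibly at random, leave worst-case error at least $r_{7n}(K,\|\cdot\|_Q)^2/128$ on $Q$. Error $Cr_n(K,\|\cdot\|_Q)^2$ is achievable, as an infimum over learners, from $40n$ noiseless examples drawn from $N(0,\Sigma_Q)$.*

Sampling a Gaussian with the group's second moment is therefore an optimal non-adaptive design, up to constants, for all such classes at once.

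### 3.3 Removing Spurious Features

**Corollary 6.** *For $n\ge41$, removing the spurious features increases the best noiseless error on $Q$ whenever*
$$\Psi_Q(K^{-s},128n,0)>C\ln(2n)\,\Psi_Q(K^{+s},\lfloor n/41\rfloor,0).$$
*It decreases that error whenever the inequality holds with the two classes exchanged. If $Q$ is a single point $z_0$, then the factor $\ln(2n)$ can be dropped, and*
$$\Psi_Q(K,n,0)=\max\big\{(z_0^\top\theta)^2:\ \theta\in K,\ \|\theta\|_P\le r_n/\sqrt n\big\}.$$

Removal acts in two ways. It changes which signals the class allows on the group, which helps Group B in Table 1. It also changes $r_n$, which all groups share, and this hurts Group A. Label noise can conceal the second effect. With $\sigma=1$ and $L\le\sqrt{n/\ln n}$, Theorem 2 gives Group A an error of order $1/n$ under both classes.

## 4 A Near-Optimal Learner

Change coordinates so that $\Sigma_P=I$, and suppose $\tau=\sigma+r_n>0$. Let $\delta_k=\tau\sqrt{k/n}$, and let $k_*$ be the largest power of two not exceeding $n$. The learner has three steps.

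1. **Fit.** On $40n$ examples, run least squares over a maximal $2\tau$-separated subset of $K$. Call the result $\tilde\theta$.
2. **Debias.** On $n$ fresh examples $(Z,Y)$, compute $\theta^u=\tilde\theta+\frac1nZ^\top(Y-Z\tilde\theta)$.
3. **Match.** Output
$$\hat\theta\in\arg\min_{\theta\in K}\ \max\big\{\mathcal N(\theta-\theta^u),\ \|\theta-\tilde\theta\|_2/\delta_{k_*}\big\}.\tag{1}$$

The seminorm $\mathcal N$, constructed in Lemma 9, checks finitely many linear statistics chosen for the group.

The output is a function of $z$ alone, even when $K=K^{+s}$. As with robust self-training, the learner keeps the inductive bias of the full class and does not read $s$ at test time.

## 5 Related Work and Discussion

**Spurious features and overparameterization.** We follow the model of Khani and Liang (2020), which builds on Raghunathan et al. (2020). Sagawa et al. (2020) and LaBonte and Muthukumar (2026) explain why particular algorithms use spurious features.

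The idea that unlearned signal resembles noise is familiar from ridgeless regression (Hastie et al., 2022) and from asymptotic analyses with product priors (Bayati and Montanari, 2011; Reeves and Pfister, 2019). Theorem 2 makes it a finite-sample statement about all learners and all norms.

**Minimax estimation.** Local entropy determines in-distribution rates in the presence of noise (Birgé, 1983; Yang and Barron, 1999; Mendelson, 2017; Neykov, 2023). Theorem 1(b) is a standard argument of this kind. The entropy lower bounds in that literature use divergences that degenerate at $\sigma=0$.

Pathak et al. (2024) is the closest result for general test distributions. It gives constant-factor bounds for general random designs when $K$ is an ellipsoid. Other work on covariate shift treats kernel or Hölder classes with noise (Ma et al., 2023; Zamolodtchikov, 2026). To our knowledge, the noiseless minimax error for general norms was not known, even for $Q=P$.

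The formula in Corollary 6 is the modulus of continuity of Donoho (1994), evaluated at the implicit noise level. Our learner combines debiasing (Zhang and Zhang, 2014) with a polyhedral estimate in the sense of Juditsky and Nemirovski (2020).

**Compressed sensing and randomized approximation.** Do Ba et al. (2010) superposed codewords at geometric scales to prove lower bounds for sparse recovery. Our expansion is an infinite version of their construction. Price and Woodruff (2011) used a Gaussian tail of the signal as noise. A general convex set need not contain a Gaussian tail of the required size, which is why we need Proposition 3.

Kunsch et al. (2024) proved that approximating the $\ell_1^d$ ball in $\ell_\infty$ to small constant error needs $\Omega(\sqrt{\ln d})$ non-adaptive randomized measurements. Theorem 1(a), applied to the basis vectors, gives $\Omega(\ln d)$.

**Fractal geometry.** Lemma 7 is a form of the relation between projection entropy and dimension for self-similar measures (Feng and Hu, 2009). Lemma 11 combines the energy method for random projections (Kaufman, 1968) with an integration by parts of the type used by Lions and Villani (1995). The second half of Lemma 12 is an inequality of Donsker and Varadhan (1975). We prove the versions we use.

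## 6 Conclusion

Without label noise, a norm-constrained class generates its own noise at level $r_n$. Together with the geometry of the class, this level determines the best error on every group up to the factors in Theorem 2. It thereby also determines the cost of removing spurious features.

The results concern the best learner, which need not be the minimum-norm interpolator. Our learner uses both second-moment matrices and is not computationally efficient. Theorem 2 uses Gaussian training features, and some assumption is necessary, since a training set containing the test point gives zero error. Other feature distributions, and a formula without the logarithmic gap, remain open.

## References

- Bayati and Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*.
- Birgé (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.
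- Dixon, Li, Sorensen, Thain and Vasserman (2018). Measuring and mitigating unintended bias in text classification. *AIES*.
- Do Ba, Indyk, Price and Woodruff (2010). Lower bounds for sparse recovery. *SODA*.
- Donoho (1994). Statistical estimation and optimal recovery. *Ann. Statist.*
- Donsker and Varadhan (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*
- Feng and Hu (2009). Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*
- Foucart and Rauhut (2013). *A Mathematical Introduction to Compressive Sensing*.
- Hastie, Montanari, Rosset and Tibshirani (2022). Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*
- Juditsky and Nemirovski (2020). On polyhedral estimation of signals via indirect observations. arXiv:1803.06446.
- Kaufman (1968). On Hausdorff dimension of projections. *Mathematika*.
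- Khani and Liang (2020). Removing spurious features can hurt accuracy and affect groups disproportionately. arXiv:2012.04104.
- Kunsch, Novak and Wnuk (2024). Randomized approximation of summable sequences: adaptive and non-adaptive. *J. Approx. Theory*.
- LaBonte and Muthukumar (2026). SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444.
- Lions and Villani (1995). Régularité optimale de racines carrées. *C. R. Acad. Sci. Paris*.
- Ma, Pathak and Wainwright (2023). Optimally tackling covariate shift in RKHS-based nonparametric regression. *Ann. Statist.*
- Mendelson (2017). "Local" vs. "global" parameters: breaking the Gaussian complexity barrier. *Ann. Statist.*
- Neykov (2023). On the minimax rate of the Gaussian sequence model under bounded convex constraints. arXiv:2201.07329.
- Pathak, Wainwright and Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*
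- Price and Woodruff (2011). $(1+\epsilon)$-approximate sparse recovery. *FOCS*.
- Raghunathan, Xie, Yang, Duchi and Liang (2020). Understanding and mitigating the tradeoff between robustness and accuracy. *ICML*.
- Reeves and Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*.
- Sagawa, Raghunathan, Koh and Liang (2020). An investigation of why overparameterization exacerbates spurious correlations. *ICML*.
- Schütt (1984). Entropy numbers of diagonal operators between symmetric Banach spaces. *J. Approx. Theory*.
- Xiao, Engstrom, Ilyas and Madry (2020). Noise or signal: the role of image backgrounds in object recognition. arXiv preprint.
- Yang and Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Zamolodtchikov (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.
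- Zhang and Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*.

## A Missing Proofs

Whenever the features are Gaussian, we change coordinates so that $\Sigma_P=I$ and write $|\cdot|$ for the Euclidean norm. Information is measured in nats. For a density $p$, its differential entropy is $h(p)$ and its Fisher information is $J(p)=\int|\nabla p|^2/p$.

### A.1 Proof of Theorem 1

Let $V\subset K$ lie within distance $r$ of $\theta_0\in K$ and have pairwise distances at least $r/2$. Let $\rho=1/16$. Draw $v_0,v_1,\dots$ independently and uniformly from $V$, and set
$$F_j=(1-\rho)\sum_{i\ge0}\rho^iv_{j+i},\qquad F=F_0 .$$
Each $F_j$ lies in $K$, is within $r$ of $\theta_0$, and has the same law as $F$. Moreover, $F_j=(1-\rho)v_j+\rho F_{j+1}$.

**Lemma 7.** *For every fixed matrix $\Lambda$ with $m$ rows, $I(v_0;\Lambda F)\le m\ln16$.*

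*Proof.* Let $G\sim N(0,I_m)$ be independent of the digits. For $t>0$, put $f(t)=h(\Lambda F+tG)$. This is finite, and it is nondecreasing because adding independent noise cannot decrease entropy.

Given $v_0$, the vector $\Lambda F+tG$ is a translate of $\rho(\Lambda F_1+(t/\rho)G)$. Hence
$$I(v_0;\Lambda F+tG)=f(t)-f(t/\rho)-m\ln\rho\le m\ln16 .$$
Let $t\to0$ and use the lower semicontinuity of mutual information under weak convergence. ∎

**Part (a).** Assume $r_{7n}(K,\|\cdot\|)>0$. Take any $r$ with $M(r)\ge e^{7n}$, and a corresponding set $V$. Draw $\theta^\star=F$.

We have $\|F-v_0\|=\rho\|F_1-v_0\|\le r/8$. So if $\|\hat\theta-F\|<r/8$, then $v_0$ is the unique point of $V$ nearest to $\hat\theta$. Conditioning on $Z$, Lemma 7 and Fano's inequality give
$$\Pr\big(\|\hat\theta-F\|\ge r/8\big)\ge1-\frac{n\ln16+\ln2}{7n}\ge\frac12 .$$
The average squared error is therefore at least $r^2/128$. Take the supremum over $r$. ∎

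**Part (b)** follows from the next lemma with $\sigma=0$ and $t\downarrow r_n$.

**Lemma 8.** *Let $t>r_n$ and $t\ge\sigma$, and let $W$ be a maximal $t$-separated subset of $K$. Least squares over $W$ with $m=40n$ examples satisfies $\mathbb E|\tilde\theta-\theta^\star|^2\le Ct^2$ for all $\theta^\star\in K$.*

*Proof.* For $r\ge t$ we have $M(r)<e^n$. So the part of $K$ in a ball of radius $r$ centered in $K$ is covered by at most $e^n$ balls of radius $r/2$ centered in $K$. A ball of radius $t$ centered in $K$ contains at most $e^n$ points of $W$. By iteration, at most $e^{n(j+1)}$ points of $W$ lie within $2^jt$ of $\theta^\star$.

Let $v^\star\in W$ be within $t$ of $\theta^\star$. For each $v$, the variable $|Y-Zv|^2$ has law $(|v-\theta^\star|^2+\sigma^2)\chi^2_m$. For $p=m/4=10n$, the moment formulas give
$$\mathbb E(\chi_m^2)^p\le(3m/2)^p,\qquad \mathbb E(\chi_m^2)^{-p}\le(m/2)^{-p}.$$
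By the Markov and Cauchy–Schwarz inequalities,
$$\Pr(\tilde\theta=v)\le\mathbb E\frac{|Y-Zv^\star|^p}{|Y-Zv|^p}\le\Big(\frac{\sqrt6\,t}{|v-\theta^\star|}\Big)^p .$$

Consider the shell $2^{j-1}t<|v-\theta^\star|\le2^jt$ with $j\ge6$. Each of its points is selected with probability at most $2^{(3-j)p}\le2^{-5nj}$, and it has at most $4^{nj}$ points. It therefore contributes at most $4^jt^2\,2^{-3nj}\le2^{-j}t^2$. The total is at most $(4^5+1)t^2$. ∎

### A.2 Proof of Theorem 2

For a given sample size, let $A_k$ be the set covered in the definition of $\eta_k$, and let $\delta_k$ be its radius constraint. Since $K$ is convex and contains $0$,
$$A_k\subset\sqrt{k/l}\;A_l\qquad\text{for } l\le k.\tag{2}$$

**Lower bound.** Compute $A_k,\delta_k,\eta_k$ at sample size $N=128n$. Assume $\sigma+r_N>0$, since otherwise $\Psi_Q=0$. For $n<k\le N$, (2) gives $\eta_k\le\sqrt{128}\,\eta_n$. It suffices to prove a lower bound of $c\eta_k^2$ for each $k\le n$.

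*The prior.* Fix $0<\varepsilon<\eta_k$. There is a set $U\subset A_k$ of $2^{k-1}+1$ points with pairwise $Q$-distances greater than $\varepsilon$. Draw $u$ uniformly from $U$. For a small universal constant $\lambda\le1/2$, set
$$\theta^\star=\lambda u+\bar F/2\in K .$$
Here $\bar F=0$ if $\sigma\ge r_N$. Otherwise, $\bar F$ is given by Proposition 3.

*The information.* Let $\Gamma$ be an independent $k\times d$ matrix with independent $N(0,1/k)$ entries, and put $H=\Gamma\Sigma_Q^{1/2}$. Consider an observer who sees $\mathcal D=(Z,Y,H,H\bar F)$.

If $\sigma\ge r_N$, then $I(u;\mathcal D)\le n\lambda^2\delta_k^2/(2\sigma^2)\le C\lambda^2k$. If $\sigma<r_N$, condition on $H$ and apply Proposition 3 to $2\lambda u$. Label noise only reduces information, so $I(u;\mathcal D)\le Cn\lambda^2\delta_k^2/r_N^2\le C\lambda^2k$. Fix $\lambda$ so that $I(u;\mathcal D)\le k/4$ in both cases.

Note that $|U|\ge2^{(k+1)/2}$. By Fano's inequality, recovering $u$ with error probability at most $0.1$ would require
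$$I(u;\mathcal D)\ge0.9\ln|U|-0.326>k/4 .$$
So every decoder errs with probability greater than $0.1$.

*The decoder.* Let $\hat\theta$ be a learner based on $(Z,Y)$, with average error $R$ on $Q$ under this prior. Decode by minimizing $|H\hat\theta-H\bar F/2-\lambda Hu'|$ over $u'\in U$. With $t=1/100$, this succeeds provided that

- $|H(u-u')|>t\varepsilon$ for all $u'\ne u$, and
- $|H(\hat\theta-\theta^\star)|<t\lambda\varepsilon/2$.

Since $\Pr(\chi_k^2\le t^2k)\le(\sqrt e\,t)^k$, the first condition fails with probability at most $2^{k-1}(\sqrt e\,t)^k\le0.02$. Since $\Gamma$ is independent of $\hat\theta-\theta^\star$, we have $\mathbb E|H(\hat\theta-\theta^\star)|^2=R$. The second condition therefore fails with probability at most $4R/(t\lambda\varepsilon)^2$.

It follows that $R\ge0.02(t\lambda\varepsilon)^2$. Let $\varepsilon\uparrow\eta_k$. ∎

**Upper bound.** Now compute $A_k,\delta_k,\eta_k$ at sample size $n$. If $\tau=\sigma+r_n=0$, Theorem 1(b) shows that the minimax error is zero. Assume $\tau>0$. Below, $k$ ranges over $1,2,4,\dots,k_*$.

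**Lemma 9.** *For $k<k_*$ there are sets $\mathcal B_k$ of at most $4^k$ unit vectors with the following property. Define*
$$\mathcal N(x)=\max_{k<k_*}\max_{b\in\mathcal B_k}|b^\top x|/\delta_k,$$
*where an empty maximum is zero. If $x\in K$, $\mathcal N(x)<1$ and $|x|\le\delta_{k_*}$, then $\|x\|_Q^2\le\sum_k\eta_k^2$.*

*Proof.* Let $V_k$ be a set of at most $2^{k-1}$ centers covering $A_k$ at $Q$-radius $\eta_k$. It exists by compactness. By symmetry we may take $V_1=\{0\}$. For $k<k_*$ and $v\in V_{2k}$, let
$$D_v=\big\{x\in K:\ \|x-v\|_Q^2+\eta_k^2<\|x-v'\|_Q^2\ \text{ for all }v'\in V_k\big\}.$$
The quadratic terms in $x$ cancel, so $D_v$ is convex. It is disjoint from $A_k$ because $V_k$ covers $A_k$. Thus $|x|>\delta_k$ on $D_v$.

If $D_v$ is nonempty, let $b_v$ be the unit vector toward the point of its closure nearest the origin. Then $b_v^\top x\ge\delta_k$ on $D_v$. Let $\mathcal B_k$ consist of these vectors.

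A point $x\in K$ with $\mathcal N(x)<1$ lies in no $D_v$. Taking $v\in V_{2k}$ nearest to $x$ gives
$$\operatorname{dist}_Q(x,V_k)^2\le\operatorname{dist}_Q(x,V_{2k})^2+\eta_k^2 .$$
Sum over $k<k_*$. Finally, $x\in A_{k_*}$, so $\operatorname{dist}_Q(x,V_{k_*})\le\eta_{k_*}$. ∎

We now analyze the learner of Section 4. Let $a^2=|\tilde\theta-\theta^\star|^2+\sigma^2$. Lemma 8 gives $\mathbb Ea^2\le C\tau^2$.

Condition on $\tilde\theta$. For a unit vector $b$, the variable $b^\top(\theta^u-\theta^\star)$ is an average of $n$ independent terms. Each is a centered product of two Gaussians with standard deviations $1$ and $a$. Since $k\le n$, Bernstein's inequality gives
$$\Pr\Big(|b^\top(\theta^u-\theta^\star)|>Cat\sqrt{k/n}\Big)\le2e^{-3tk}\qquad(t\ge1).$$
A union bound over the sets $\mathcal B_k$ yields $\Pr(\mathcal N(\theta^u-\theta^\star)>Cat/\tau)\le Ce^{-t}$.

Let $W$ be the value of the objective (1) at $\theta^\star$. The preceding bounds and $\delta_{k_*}\ge\tau/\sqrt2$ give $\mathbb EW^2\le C$. By optimality and the triangle inequality, $x=\hat\theta-\theta^\star$ satisfies $x\in2K$, $\mathcal N(x)\le2W$ and $|x|\le2W\delta_{k_*}$. Applying Lemma 9 to $x/(2+4W)$ gives
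$$\mathbb E\|\hat\theta-\theta^\star\|_Q^2\le C\sum_k\eta_k^2 .$$
The sum has at most $1+\log_2n$ terms, each at most $\Psi_Q(K,n,\sigma)$.

Finally, suppose $q=\operatorname{rank}\Sigma_Q<k$. A $q$-dimensional unit ball is covered by $2^{k-q}$ balls of radius $3\cdot2^{-(k-q)/q}$. Refining a cover of $A_q$ in this way and using (2) gives $\eta_k\le6\sqrt{k/q}\,2^{-k/q}\eta_q$. Hence the terms with $k>q$ sum to at most $C\eta_q^2$, and at most $1+\log_2q$ other terms remain. ∎

### A.3 Proof of Proposition 3

Choose $r\ge r_{128n}/2$ with $M(r)\ge e^{128n}$, and construct $V$ and $F$ as in Appendix A.1. Take independent copies $F^{(1)},F^{(2)},\dots$ of $F$, and set
$$\bar F=\sum_{m\ge1}2^{-m}F^{(m)}\in K .$$

We first show that $F$ remains spread out after $2n$ linear measurements. Its projection on a fresh Gaussian direction is then smooth, and smoothness bounds the information about $u$.

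**Lemma 10.** *Let $\Lambda$ be a fixed matrix with at most $2n$ rows. There is an event $\mathcal G$, determined by the digits of $F$, with $\Pr(\mathcal G)\ge7/8$ and the following property. Put $\pi=\Pr(\mathcal G\mid\Lambda F)$. Whenever $\pi>0$, two independent draws $F',F''$ from the law of $F$ given $\Lambda F$ and $\mathcal G$ satisfy*
$$\mathbb E\big(|F'-F''|/r\big)^{-5}\le C/\pi .$$

*Proof.* Let $\kappa(v\mid y)=\Pr(v_0=v\mid\Lambda F=y)$, and define
$$X_i=\ln\big(|V|\,\kappa(v_i\mid\Lambda F_i)\big).$$
Given $v_0,\dots,v_{i-1}$, knowing $\Lambda F$ is the same as knowing $\Lambda F_i$. The pair $(v_i,F_i)$ is independent of those digits. By the chain rule, the posterior probability of the true first $j$ digits is
$$|V|^{-j}\exp(X_0+\dots+X_{j-1}).$$

The sequence $(X_i)$ is stationary. Lemma 7 gives $\mathbb EX_0\le2n\ln16$. Also $\mathbb Ee^{-X_0}\le1$, so the negative part of $X_0$ has mean at most $1$. Hence $\mathbb EX_0^+\le8n$.

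For a stationary nonnegative sequence, the maximal ergodic inequality states that
$$\Pr\Big(\sup_{j\ge1}\frac1j\sum_{i<j}X_i^+>t\Big)\le\frac{\mathbb EX_0^+}{t}.$$
Take $t=\frac12\ln|V|\ge64n$, and let $\mathcal G$ be the complement of this event. Then $\Pr(\mathcal G)\ge7/8$.

On $\mathcal G$, the true first $j$ digits have posterior probability at most $|V|^{-j/2}\le e^{-64j}$, for every $j$. After conditioning also on $\mathcal G$, every word of length $j$ has probability at most $e^{-64j}/\pi$. This bounds the probability that $F'$ and $F''$ share their first $j$ digits.

If their digits first differ at index $j$, then
$$|F'-F''|\ge\rho^j\big((1-\rho)r/2-2\rho r\big)\ge\rho^jr/4 .$$
The required expectation is at most $\pi^{-1}\sum_{j\ge0}e^{-64j}(4\cdot16^j)^5\le C/\pi$. ∎

The densities in the next two lemmas are Gaussian smoothings of compactly supported measures. They are positive and smooth, have Gaussian tails, and have log-gradients of at most linear growth. This justifies the differentiations and integrations by parts.

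**Lemma 11.** *Let $S,S'$ be independent copies of a random vector in the unit ball. Let $z\sim N(0,I_d)$ and $g\sim N(0,1)$ be independent of them and of each other. For $\sigma_0>0$, let $p_z$ be the density of $z^\top S+\sigma_0g$ given $z$. Then*
$$\mathbb E_zJ(p_z)\le C\big(\mathbb E|S-S'|^{-5}\big)^{1/2}.$$

*Proof.* Write $p=p_z$, $w(x)=1+x^2$ and $A=\int w\,p'^4/p^2$. Integrating the derivative of $w\,p'^3/p$ and applying Cauchy–Schwarz gives
$$A=\int\frac{p'^2}{p}\,(3wp''+w'p')\le\sqrt A\,\big(3\|\sqrt w\,p''\|_2+2\|p'\|_2\big).$$
Cauchy–Schwarz also gives $J(p)^2\le A\int w^{-1}$. Therefore
$$J(p)^2\le C\big(\|p'\|_2^2+\|p''\|_2^2+\|xp''\|_2^2\big).$$

Let $\varphi(\omega)=\mathbb E_Se^{i\omega z^\top S}$. The Fourier transform of $p$ is $\psi=\varphi\,e^{-\sigma_0^2\omega^2/2}$. It satisfies $|\psi|\le|\varphi|$ and $|(\omega^2\psi)'|\le3|\omega||\varphi|+\omega^2|\varphi'|$. By Plancherel's theorem,
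$$J(p)^2\le C\int\big((\omega^2+\omega^4)|\varphi|^2+\omega^4|\varphi'|^2\big)\,d\omega .$$

Put $\Delta=S-S'$. Averaging over the Gaussian vector $z$ gives $\mathbb E_z|\varphi|^2=\mathbb Ee^{-\omega^2|\Delta|^2/2}$ and
$$\mathbb E_z|\varphi'|^2=\mathbb E\Big[\big(S^\top S'-\omega^2(S^\top\Delta)(S'^\top\Delta)\big)e^{-\omega^2|\Delta|^2/2}\Big]\le\mathbb E\Big[(1+\omega^2|\Delta|^2)e^{-\omega^2|\Delta|^2/2}\Big].$$
Integrating over $\omega$ yields $\mathbb E_zJ(p)^2\le C\,\mathbb E(|\Delta|^{-3}+|\Delta|^{-5})$. Since $|\Delta|\le2$, Jensen's inequality finishes the proof. ∎

**Lemma 12.** *Let $p$ be a Gaussian smoothing of a compactly supported measure on $\mathbb R^n$, and let $p_t=p*N(0,tI)$. For $0\le s\le t$,*
$$-\int p_s\ln p_t\le h(p)+tJ(p)/2 .$$

*Proof.* Convolution does not increase Fisher information. De Bruijn's identity $\frac d{ds}h(p_s)=J(p_s)/2$ therefore gives the claim at $t=s$. For larger $t$, the heat equation and integration by parts give
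$$\frac d{dt}\Big(-\int p_s\ln p_t\Big)=\frac12\int p_s\Big(\langle\nabla\ln p_s,\nabla\ln p_t\rangle-|\nabla\ln p_t|^2\Big)\le\frac{J(p_s)}8\le\frac{J(p)}2 .$$
Integrate from $s$ to $t$. ∎

We now prove the proposition. Assume $\delta>0$. Add independent noise $\sigma_0\xi$ to the labels. Our bounds will not depend on $\sigma_0>0$, so lower semicontinuity of mutual information lets us send $\sigma_0$ to zero at the end.

**Step 1: the labels of $\bar F$ are smooth.** Fix a unit vector $e$, and put $T=e^\top\bar F$. Let $\bar p$ be the density of $Z\bar F+\sigma_0\xi$ given $(Z,T,H\bar F)$. We claim that
$$\mathbb EJ(\bar p)\le Cn/r^2 .\tag{3}$$
It suffices to show that $\mathbb E\int(\partial_i\bar p)^2/\bar p\le C/r^2$ for each $i$.

Let $\Lambda$ consist of the rows of $H$, the row $e^\top$, and all rows of $Z$ except $z_i^\top$. It has at most $2n$ rows and is independent of $z_i$. Condition on $\Lambda$. Let $m_*$ be the first index $m$ at which $F^{(m)}$ satisfies the event $\mathcal G$ of Lemma 10.

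Reveal $m_*$, the vector $\Lambda F^{(m_*)}$, and all the other copies. These determine $\Lambda\bar F$, and hence $T$ and $H\bar F$. The functional $p\mapsto\int(\partial_ip)^2/p$ is convex, so this extra conditioning can only increase its expectation.

Under the extra conditioning, each coordinate other than $i$ is a constant plus its own Gaussian noise. Coordinate $i$ is independent of them and is a translate of
$$2^{-m_*}r\,z_i^\top S+\sigma_0\xi_i,\qquad S=(F^{(m_*)}-\theta_0)/r .$$
Here $|S|\le1$. The conditional law of $F^{(m_*)}$ is the one in Lemma 10, and it does not depend on $z_i$.

Multiplying a variable by $a$ divides its Fisher information by $a^2$. By Lemmas 10 and 11, the Fisher information of coordinate $i$, averaged over $z_i$, is at most $C4^{m_*}r^{-2}\pi^{-1/2}$.

Given $\Lambda$, the copies are independent, and each fails $\mathcal G$ with probability at most $1/8$. Also $\mathbb E[\mathbf 1_{\mathcal G}\,\pi^{-1/2}]=\mathbb E\pi^{1/2}\le1$. Therefore
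$$\mathbb E\int\frac{(\partial_i\bar p)^2}{\bar p}\le\frac C{r^2}\sum_{m\ge1}4^m8^{-(m-1)}\le\frac C{r^2},$$
which proves (3).

**Step 2: all signals are close to one reference law.** For fixed $u$ with $|u|\le\delta$, define
$$\mathbb P_u=\mathrm{Law}\big(Z,\ H\bar F,\ Z(u+\bar F)+\sigma_0\xi\big),\qquad
\mathbb P_{\rm ref}=\mathrm{Law}\big(Z,\ H\bar F,\ Z\bar F+\sigma_0\xi+\delta G\big),$$
where $G\sim N(0,I_n)$ is independent of everything else. The reference law does not depend on $u$.

Write $u=|u|e$ for a unit vector $e$, and let $T=e^\top\bar F$. Decompose $Z=Z_\perp+ge^\top$ with $g=Ze$. Then $g\sim N(0,I_n)$ is independent of $(Z_\perp,\bar F,\xi)$.

Let $p$ be the density of $X=Z_\perp\bar F+\sigma_0\xi$ given $(Z_\perp,T,H\bar F)$. The density $\bar p$ from Step 1 is the translate of $p$ by $Tg$, so $J(p)=J(\bar p)$.

Appending $T$ to both laws can only increase their divergence. The triple $(Z,T,H\bar F)$ has the same distribution under both. Given this triple, the label vector has density $p(y-Tg-|u|g)$ under the first law and $p_{\delta^2}(y-Tg)$ under the second. Hence
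$$\mathrm{KL}(\mathbb P_u\|\mathbb P_{\rm ref})\le\mathbb E\big[\ln p(X)-\ln p_{\delta^2}(X+|u|g)\big]
=\mathbb E\Big[-h(p)-\int p_{|u|^2}\ln p_{\delta^2}\Big].$$
The equality uses the independence of $g$. By Lemma 12 and (3), the right side is at most $Cn\delta^2/r^2$.

Mutual information is at most the average divergence to any fixed reference law. Averaging over $u$ and using $r\ge r_{128n}/2$ completes the proof. ∎

### A.4 Proofs of the Corollaries and Table 1

**Corollary 4.** Doubling the radius in the definition of $\eta_k$ at most doubles $\eta_k$. So $\Psi_Q(K,N,r_N)\le4\Psi_Q(K,N,0)$. Apply the upper bound of Theorem 2 at $N$ and its lower bound at $n$. ∎

**Corollary 5.** The lower bound is Theorem 1(a) for $\|\cdot\|_Q$. For the upper bound, apply Theorem 1(b) to $\Sigma_Q^{1/2}K$, with standard Gaussian features on the range of $\Sigma_Q$. ∎

**Corollary 6.** The comparisons follow from Theorem 2, since the minimax error is nonincreasing in the sample size.

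For a single point, $\Sigma_Q$ has rank one, and $\{z_0^\top\theta:\theta\in A_1\}=[-\eta_1,\eta_1]$. By (2), $\eta_k\le\sqrt k\,2^{1-k}\eta_1\le\eta_1$. Hence $\Psi_Q=\eta_1^2$, which is the stated formula. ∎

**Table 1.** Write $s=\beta^\top z$, so that $\|\beta\|_1=L^2$ and $|\beta|\le1/n$. With $B_1$ the unit $\ell_1$ ball, the classes are $K^{-s}=LB_1$ and $K^{+s}=\operatorname{conv}(B_1\cup\{\pm\beta\})$. Let $m$ be within a constant factor of $n$, and let $n$ be large.

The Euclidean entropy numbers satisfy $e_m(B_1)\le C\sqrt{(\ln d)/m}$ (Schütt, 1984). The set $K^{+s}$ lies within $1/n$ of $B_1$. Also $r_m(K)\le4e_m(K)$ by the pigeonhole principle. So $r_m\le C\sqrt{(\ln n)/n}$ for both $B_1$ and $K^{+s}$.

For the reverse bound, let $a=\lceil m/\ln n\rceil$. There are at least $(d/(4a))^{a/2}\ge e^m$ subsets of $\{1,\dots,d\}$ of size $a$ with pairwise intersections smaller than $a/2$ (Foucart and Rauhut, 2013, Lemma 10.12). Their indicator vectors, divided by $a$, lie in $B_1$. They have length $a^{-1/2}$ and pairwise distances at least $a^{-1/2}$. Therefore
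$$r_m(K^{+s})^2\asymp(\ln n)/n,\qquad r_m(K^{-s})^2\asymp L^2(\ln n)/n .$$

The first row of the table now follows from Theorem 1. For Group A, the maximum in Corollary 6 equals $r_m^2/m$ for either class, attained along the first coordinate.

For Group B, $|z_0^\top\theta|$ is at most $L^2$ on $K^{+s}$ and at most $L$ on $K^{-s}$. These values are attained at $\beta$ and $\beta/L$, respectively. Both vectors satisfy $|\theta|\le r_m/\sqrt m$ for large $n$. Theorem 2 gives the last two rows. ∎
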